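# Order-Free Thinning in Matrix Integer-Valued Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix integer-valued autoregressive (MINAR) models thin a count matrix from the left by $\mathbf A$ and from the right by $\mathbf B^\top$, and treat the order of the two operations as immaterial. For the binomial, Poisson and negative binomial operators in use, the order changes the distribution. This paper asks which operators are order-free, allowing arbitrary Markov kernels with linear mean and finite variance. We show that order-freeness forces a factorized duality, and deduce three results under nondegeneracy conditions satisfied by all positive coefficient matrices. First, if one of the two operators is built from counting series, then both are multinomial thinnings or both are deterministic. Second, order-free operators with subquadratic variance exist exactly when $\mathbf A$ and $\mathbf B$ are both column-substochastic or both integer. The exponent two is sharp, since for every $\mathbf A$ and $\mathbf B$ we construct order-free operators whose variance on $x$ units is at most $x^{2+o(1)}$. Third, order-free operators that never create units are multinomial thinnings up to a triangular change of basis. For positive coefficients, they are unique exactly when some column sum equals one. Such operators have no signed analogue.

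## 1 Introduction

Counts of crimes, infections or transactions are often recorded by category and by region, so that each observation is a matrix of non-negative integers. Autoregressive models for counts replace multiplication by a random operation called thinning. Steutel and van Harn (1979) introduced binomial thinning, Al-Osh and Alzaid (1987) used it to define the INAR(1) model, and Latour (1997) treated vectors and general counting series.

Chen et al. (2021) proposed the real-valued matrix autoregression with conditional mean $\mathbf A\mathbf X_{t-1}\mathbf B^\top$. Xu et al. (2025) obtained an integer-valued version from left and right binomial thinning operators. Cui et al. (2025) used Poisson thinning and imposed rank constraints, which gives the reduced-rank (RRMINAR) model. Liu et al. (2026) used negative binomial thinning to accommodate overdispersion, and Cui and Hu (2026) treated signed data.

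The product $\mathbf A\mathbf Y\mathbf B^\top$ needs no brackets. Definition 2.4 of Cui et al. (2025) asserts the same for the thinning operator $\circledast$:
$$(\mathbf A\circledast\mathbf Y)\circledast\mathbf B^\top=\mathbf A\circledast(\mathbf Y\circledast\mathbf B^\top).\tag{1.1}$$
It also identifies both sides with a single entrywise thinning by $\mathbf B\otimes\mathbf A$. Proposition 2.1(vi) of Liu et al. (2026) asserts (1.1) as well. The Kronecker expression defines a legitimate model, and all three expressions have the same mean. However, (1.1) is false in distribution for these operators. This raises the question of whether other operators satisfy it, and for which $\mathbf A$ and $\mathbf B$.

Related questions have been studied in three settings.

- For scalar thinning, every branching semigroup gives a commuting family, including overdispersed ones (van Harn et al., 1982; Zhu and Joe, 2003).
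- For deterministic real functions, interchanging row and column operations is the consistent aggregation problem of Aczél and Maksa (1996).
- For particle systems, Redig and Sau (2018) characterized factorized self-duality, and Carinci et al. (2019) characterized commutation with particle removal. Both work within classes of generators with prescribed forms of jump rates.

Multinomial thinning (McKenzie, 1988; see also Aldridge, 2025) is easily seen to satisfy (1.1). We know of no converse.

This paper proves converses for general Markov kernels. The scalar families have no matrix analogue, because multinomial thinning is the only random counting-series solution. We determine the coefficient matrices for which a solution with subquadratic variance exists, and show that the restriction disappears just above quadratic variance. We also describe all solutions that never increase the total count.

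Section 2 defines the operators. Section 3 gives two order-free constructions, and Section 4 states the main results. Section 5 contains examples, and Section 6 concludes. The proofs are in the Appendix.

*Notation.* Throughout, $m,n\ge2$. The matrices $\mathbf A=(a_{ik})$ and $\mathbf B=(b_{jl})$ have sizes $m\times m$ and $n\times n$, and are non-negative except in Theorem 4.5. We write $\mathbf e_k$ for a unit vector, $|\mathbf y|=\sum_k|y_k|$, $\rho(\cdot)$ for the spectral radius, and $\|\mathbf A\|_1$ for the largest column sum. We call $\mathbf A$ *substochastic* if $\|\mathbf A\|_1\le1$. Scalar functions act on vectors entrywise, and $(x)_r=x(x-1)\cdots(x-r+1)$.

## 2 Matrix thinning operators

### 2.1 Definition and model

**Definition 2.1.** An *$\mathbf A$-operator* is a Markov kernel $K$ on $\mathbb N_0^m$ whose output $K(\mathbf y)$ has finite second moments and mean $\mathbf A\mathbf y$ for every $\mathbf y$. Its transition probabilities are denoted by $K(\mathbf y,\mathbf z)$. A $\mathbf B$-operator $L$ on $\mathbb N_0^n$ is defined likewise.

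Necessarily $K(\mathbf 0)=\mathbf 0$. No independence between units or coordinates is assumed.

**Definition 2.2.** For $\mathbf Y\in\mathbb N_0^{m\times n}$, the matrix $\mathbf A\circledast\mathbf Y$ is obtained by applying $K$ independently to each column. The matrix $\mathbf Y\circledast\mathbf B^\top$ is obtained by applying $L$ independently to each row. Successive operations use independent randomness. The pair $(K,L)$ is *order-free* if (1.1) holds in distribution for every $\mathbf Y$.

An order-free pair defines without ambiguity the MINAR(1) model
$$\mathbf X_t=\mathbf A\circledast\mathbf X_{t-1}\circledast\mathbf B^\top+\mathbf E_t.\tag{2.1}$$
The innovations $\mathbf E_t$ are i.i.d. and independent of the past and of the thinnings. We take their entries to be independent Poisson variables with mean matrix $\mathbf C$.

**Definition 2.3.** An $\mathbf A$-operator $K$ is

1. of *counting-series type* if $K(\mathbf y)=\sum_k\sum_{v=1}^{y_k}\boldsymbol\xi_{k,v}$, where the $\boldsymbol\xi_{k,v}\in\mathbb N_0^m$ are independent and their laws depend only on $k$;
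2. *multinomial*, written $K=M_{\mathbf A}$, if in addition $\boldsymbol\xi_{k,v}$ equals $\mathbf e_i$ with probability $a_{ik}$ and equals $\mathbf 0$ otherwise;
3. *deterministic* if $K(\mathbf y)=\mathbf A\mathbf y$;
4. *proper* if $|K(\mathbf y)|\le|\mathbf y|$ almost surely for all $\mathbf y$.

Multinomial and proper operators require a substochastic matrix. Deterministic operators require an integer matrix.

**Definition 2.4.** A column with at least two nonzero entries is *splitting*. A row with at least two nonzero entries is *merging*.

**Remark 1.** A rank-deficient square matrix without zero rows has a splitting column, since otherwise its rows would have disjoint supports and be linearly independent. Likewise, a rank-deficient square matrix without zero columns has a merging row. Both properties are therefore automatic in an RRMINAR model without zero rows or columns.

### 2.2 Model interpretation

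Let the rows of $\mathbf Y$ be crime types and its columns be districts. On the left side of (1.1), an event first triggers events of several types in its own district, and each of these then spreads across districts. On the right side, spreading comes first. We call these the *left-first* and *right-first* orders.

In the left-first order, two events of the same type in different districts can share an intermediate parent. In the right-first order they cannot. The order therefore affects the contemporaneous correlations.

### 2.3 Probabilistic properties

**Proposition 2.1.** *Suppose that the coordinates of $L(\mathbf z)$ are uncorrelated for every $\mathbf z$, that $\mathbf B$ has a splitting column, and that $K$ is not deterministic. Then $(K,L)$ is not order-free.*

The proof is given in Section A.1. The proposition covers all operators assembled from independent scalar thinnings, including the binomial, Poisson and negative binomial ones.

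## 3 Methodology

### 3.1 Multinomial MINAR model

Let $\mathbf A$ and $\mathbf B$ be substochastic, and put $\boldsymbol\Phi=\mathbf B\otimes\mathbf A$. Under $(M_{\mathbf A},M_{\mathbf B})$ the units move independently. In either order, a unit goes from cell $(k,l)$ to cell $(i,j)$ with probability $a_{ik}b_{jl}$. Hence the pair is order-free, and the composite operator is $M_{\boldsymbol\Phi}$.

The following consequences of Poisson marking are recorded for later use. Part (i) is essentially due to McKenzie (1988).

**Proposition 3.1.** *Consider (2.1) with multinomial operators and $\rho(\mathbf A)\rho(\mathbf B)<1$.*

*(i) The stationary law is unique. Its entries are independent Poisson variables with mean vector $(\mathbf I-\boldsymbol\Phi)^{-1}\mathrm{vec}(\mathbf C)$.*

*(ii) Let $\mathbf A=\mathbf A_1\mathbf A_2$ and $\mathbf B=\mathbf B_1\mathbf B_2$ be non-negative factorizations in which the columns of $\mathbf A_1$ and $\mathbf B_1$ sum to one. With rectangular multinomial operators, the process can be realized as*
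$$\mathbf X_t=\mathbf A_1\circledast\mathbf F_{t-1}\circledast\mathbf B_1^\top+\mathbf E_t,$$
*where $\mathbf F_t$ is a multinomial MINAR(1) process with coefficients $\mathbf A_2\mathbf A_1$, $\mathbf B_2\mathbf B_1$ and innovation mean $\mathbf A_2\mathbf C\mathbf B_2^\top$. If both ranks are one, $\mathbf F_t$ can be taken to be a scalar Poisson INAR(1) process with coefficient $\mathrm{tr}(\mathbf A)\mathrm{tr}(\mathbf B)$.*

### 3.2 Digit-shift operators

The second construction applies to all $\mathbf A$ and $\mathbf B$. It uses the familiar device of storing several integers in the digits of one, with enough room to prevent carries.

Fix an integer $q\ge\max(m,n,\|\mathbf A\|_1,\|\mathbf B\|_1)$, and let $w_s=q^{s(s+1)/2}$ for $s\ge0$. Since $w_{s+1}=q^{s+1}w_s$, every $x\in\mathbb N_0$ has a unique expansion
$$x=\sum_{s\ge0}d_s(x)w_s,\qquad 0\le d_s(x)<q^{s+1}.$$

**Definition 3.1.** The *digit-shift operator* associated with $\mathbf A$ is
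$$K(\mathbf y)=\sum_{s\ge0}w_{s+1}\,M_{q^{-s-1}\mathbf A}\big(d_s(\mathbf y)\big),\tag{3.1}$$
with independent summands. The operator associated with $\mathbf B$ uses the same $q$.

This operator is not meant for data analysis. It shows that the variance condition in Theorem 4.3 has the right exponent.

## 4 Theory

In Theorems 4.1–4.4 and their corollaries, **$\mathbf A$ and $\mathbf B$ are each assumed to have a splitting column.** The first result is the basis for the next three.

**Theorem 4.1.** *Let $(K,L)$ be order-free. There are functions $p_r:\mathbb N_0\to[0,\infty]$, with $p_0=1$, $p_1(x)=x$ and $p_r(0)=0$ for $r\ge1$, such that the formal series $G(x,u)=\sum_rp_r(x)u^r/r!$ satisfies*
$$\mathbb E\prod_iG\big(K(\mathbf y)_i,u_i\big)=\prod_kG\big(y_k,(\mathbf A^\top\mathbf u)_k\big)\tag{4.1}$$
*coefficient by coefficient. The function $p_2$ is finite, and $h(x)=x^2-p_2(x)$ satisfies*
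$$\mathrm{Cov}\{K(\mathbf y)\}=\mathrm{diag}\{\mathbb E\,h(K(\mathbf y))\}-\mathbf A\,\mathrm{diag}\{h(\mathbf y)\}\mathbf A^\top.\tag{4.2}$$
*Both identities also hold for $(L,\mathbf B)$, with the same $G$ and $h$.*

The proof is given in Section A.2. Deterministic operators have $G=e^{xu}$ and $h=0$. Multinomial operators have $G=(1+u)^x$ and $h(x)=x$, and (4.1) is then the classical duality of independent particles.

**Theorem 4.2.** *Suppose that at least one of $K$ and $L$ is of counting-series type. Then $(K,L)$ is order-free if and only if both operators are multinomial or both are deterministic.*

The proof is given in Section A.3. Combining it with Proposition 3.1 gives the following corollary.

**Corollary 4.1.** *Suppose that (2.1) uses a non-deterministic order-free pair of counting-series operators, with $\rho(\mathbf A)\rho(\mathbf B)<1$. Then the entries of the stationary $\mathbf X_t$ are independent Poisson variables.*

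Within this class, overdispersion or contemporaneous correlation can therefore be obtained only by changing the innovation law.

We next ask whether operators that are not built from counting series enlarge the parameter space. Call $K$ *regular* if, for some $k$ and $i\ne i'$ with $a_{ik}a_{i'k}>0$,
$$\liminf_{x\to\infty}x^{-2}\,\mathbb E\{K(x\mathbf e_k)_i\,K(x\mathbf e_k)_{i'}\}>0.\tag{4.3}$$
Every operator with $\mathrm{tr}\,\mathrm{Cov}\{K(\mathbf y)\}=o(|\mathbf y|^2)$ is regular, since the limit is then $a_{ik}a_{i'k}$. Dirichlet-multinomial thinning and entrywise beta-binomial thinning are also regular, although their variances are quadratic.

**Theorem 4.3.** *(i) An order-free pair with $K$ regular exists if and only if $\mathbf A$ and $\mathbf B$ are both substochastic or both integer. In these cases, the pair can be chosen with variances of at most linear growth.*

*(ii) For all $\mathbf A$ and $\mathbf B$, the digit-shift operators form an order-free pair. For $\mathbf y\neq\mathbf 0$,*
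$$\mathrm{tr}\,\mathrm{Cov}\{K(\mathbf y)\}\le q^2|\mathbf y|^2\exp\sqrt{2\log q\,\log|\mathbf y|}=|\mathbf y|^{2+o(1)},$$
*and the same bound holds for $L$.*

The conditional mean is unchanged when $(\mathbf A,\mathbf B)$ is replaced by $(c\mathbf A,c^{-1}\mathbf B)$. Allowing for this gives a scale-free criterion.

**Corollary 4.2.** *Let $0<\rho(\mathbf A)\rho(\mathbf B)<1$. Some rescaling $(c\mathbf A,c^{-1}\mathbf B)$, $c>0$, admits an order-free pair with $K$ regular if and only if $\|\mathbf A\|_1\|\mathbf B\|_1\le1$.*

The proofs are given in Section A.4.

We now turn to proper operators. Call a real lower-triangular matrix $D=(D(x,z))_{x,z\in\mathbb N_0}$ *admissible* if, for every $x$,
$$D(x,x)>0,\qquad\sum_zD(x,z)=1,\qquad\sum_zzD(x,z)=x.$$
Its inverse is again admissible. Write $D^{\otimes m}(\mathbf y,\mathbf z)=\prod_kD(y_k,z_k)$.

**Theorem 4.4.** *Let $\mathbf A$ and $\mathbf B$ be substochastic, and let one of them have a merging row.*

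*(i) The order-free pairs of proper operators are exactly the pairs*
$$K=D^{\otimes m}M_{\mathbf A}(D^{-1})^{\otimes m},\qquad L=D^{\otimes n}M_{\mathbf B}(D^{-1})^{\otimes n}\tag{4.4}$$
*in which $D$ is admissible and both products have non-negative entries.*

*(ii) If a splitting column of $\mathbf A$ or $\mathbf B$ sums to one, the multinomial pair is the only such pair.*

*(iii) If all entries of $\mathbf A$ and $\mathbf B$ are positive and all column sums are less than one, there is a continuum of such pairs.*

The proof is given in Section A.5. For positive substochastic matrices, uniqueness thus holds exactly when $\max(\|\mathbf A\|_1,\|\mathbf B\|_1)=1$. Part (iii) also shows that the counting-series assumption in Theorem 4.2 cannot be replaced by properness.

Finally, Definitions 2.1 and 2.2 and the notion of a proper operator extend verbatim to $\mathbb Z$-valued data and real coefficient matrices.

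**Theorem 4.5.** *Let $\mathbf A$ and $\mathbf B$ be real matrices, where $\mathbf A$ has a merging row and $\mathbf B$ has a splitting column. No pair of proper operators on $\mathbb Z^m$ and $\mathbb Z^n$ is order-free.*

The proof is given in Section A.6.

## 5 Examples

### 5.1 A stationary rank-one model

Take
$$\mathbf A=\mathbf B=\begin{pmatrix}0.6&0.1\\0.6&0.1\end{pmatrix}.$$
All entries are probabilities, and $\rho(\mathbf A)\rho(\mathbf B)=0.49$, so the usual stationarity condition holds. However, $\|\mathbf A\|_1\|\mathbf B\|_1=1.44$. By Corollary 4.2, no rescaling admits an order-free pair with subquadratic variance. The digit-shift pair with $q=2$ is order-free.

### 5.2 Crime data

Cui et al. (2025) fitted a model of ranks $(1,1)$ to Chicago crime counts. Their estimates give $\|\mathbf A\|_1=1.1605$, attained at ASSAULT, and $\|\mathbf B\|_1=0.5752$, attained at district 11. The product is $\mu=0.6675<1$. A multinomial version therefore exists after rescaling, although not under their normalization of $\mathbf A$ to unit Frobenius norm. Its latent INAR(1) coefficient is $0.428$.

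Let $N$ be the total number of next-day events triggered by one assault in district 11. Its mean is $\mu$ under every reading of the model. In the two sequential Poisson readings, $N$ is compound Poisson, with variances $\mu(1+0.5752)$ and $\mu(1+1.1605)$. Table 1 is computed directly from the published estimates and makes no claim about goodness of fit.

**Table 1.** Distribution of $N$ under four readings of the same coefficients.

| Operator | $\mathrm{Var}(N)$ | $\mathbb P(N=0)$ |
|---|---|---|
| Poisson, left-first | 1.051 | 0.602 |
| Poisson, right-first | 1.442 | 0.674 |
| Poisson, single Kronecker thinning | 0.668 | 0.513 |
| Multinomial, either order | 0.222 | 0.332 |

The Kronecker Poisson model does have a two-stage description. After rescaling so that $\mathbf B$ is substochastic, apply Poisson thinning on the left and then multinomial thinning on the right. Poisson marking shows that the result has independent Poisson entries with mean $\mathbf A\mathbf Y\mathbf B^\top$.

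## 6 Conclusion

Requiring left and right thinning to commute is a strong modeling assumption. Among random counting-series operators it selects multinomial thinning. Among regular operators it restricts non-nilpotent stationary models to $\|\mathbf A\|_1\|\mathbf B\|_1\le1$. Other MINAR models should specify an order or be defined directly through the Kronecker product.

Two finer questions are not settled here. We do not know the least variance of an order-free pair outside the region of Theorem 4.3(i), beyond its exponent. We also have no explicit description of all matrices $D$ for which (4.4) is non-negative.

## A Appendix

Below, $\mathbf X$ denotes the result of applying both operators to $\mathbf Y$.

### A.1 Proofs of Propositions 2.1 and 3.1

*Proof of Proposition 2.1.* Choose $j\ne j'$ and $l$ with $b_{jl}b_{j'l}>0$. Choose $\mathbf y$ and $i$ with $\mathrm{Var}\{K(\mathbf y)_i\}>0$, and let $\mathbf Y=\mathbf y\mathbf e_l^\top$. In either order, $X_{ij}$ and $X_{ij'}$ are uncorrelated given the intermediate matrix. Their covariance is therefore that of their conditional means.

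In the left-first order this is $b_{jl}b_{j'l}\mathrm{Var}\{K(\mathbf y)_i\}>0$. In the right-first order it is $\sum_ka_{ik}^2\,\mathrm{Cov}\{L(y_k\mathbf e_l)_j,L(y_k\mathbf e_l)_{j'}\}=0$. ∎

*Proof of Proposition 3.1.* (i) By Poisson marking, the survivors of $\mathbf E_{t-s}$ at time $t$ have independent Poisson counts with mean $\boldsymbol\Phi^s\mathrm{vec}(\mathbf C)$, independently over $s$. Summing over $s\ge0$ gives the stated law. Since $\boldsymbol\Phi^s\to\mathbf 0$, any finite initial population dies out, which gives uniqueness.

(ii) The matrices $\mathbf A_2$ and $\mathbf B_2$ have the same column sums as $\mathbf A$ and $\mathbf B$. Move each unit of $\mathbf X_t$ first by $\mathbf B_2\otimes\mathbf A_2$ and then by $\mathbf B_1\otimes\mathbf A_1$, and let $\mathbf F_t$ be the intermediate counts. Between $\mathbf F_{t-1}$ and $\mathbf F_t$, units move independently by $(\mathbf B_2\mathbf B_1)\otimes(\mathbf A_2\mathbf A_1)$. The new units have independent Poisson counts with mean $\mathbf A_2\mathbf C\mathbf B_2^\top$. For rank-one factorizations, $\mathbf A_2\mathbf A_1=\mathrm{tr}(\mathbf A)$ and $\mathbf B_2\mathbf B_1=\mathrm{tr}(\mathbf B)$. ∎

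### A.2 Proof of Theorem 4.1

As in Eckmann and Hilton (1962), we read the interchange law as saying that each operation is a homomorphism for the other. Until the last step, all coefficients lie in $[0,\infty]$, with $0\cdot\infty=0$. Tonelli's theorem therefore justifies the manipulations.

Fix $l$ and $j\neq j'$ with $\beta=b_{jl}>0$ and $\beta'=b_{j'l}>0$. Let $(U(x),V(x))$ be coordinates $j$ and $j'$ of $L(x\mathbf e_l)$. For a vector $\mathbf y$, form $(U(\mathbf y),V(\mathbf y))$ by doing this independently to each coordinate. For non-negative functions of a scalar or a vector, define
$$(f\star g)(\mathbf y)=\mathbb E\{f(U(\mathbf y))\,g(V(\mathbf y))\}.$$
Also write $(Kf)(\mathbf y)=\mathbb Ef(K(\mathbf y))$. Take $\mathbf Y=\mathbf y\mathbf e_l^\top$ and evaluate $\mathbb E\{f(\mathbf X_{\cdot j})g(\mathbf X_{\cdot j'})\}$ in both orders. Distinct columns are processed independently by $K$, so
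$$K(f\star g)=(Kf)\star(Kg).\tag{A.1}$$

Set $p_0=1$, $p_1(x)=x$ and
$$p_{r+1}=(\beta^r\beta')^{-1}\,p_r\star p_1.\tag{A.2}$$
This is consistent at $r=0$, and gives $p_r(0)=0$ for $r\ge1$. In any dimension, let
$$H_r^{\mathbf u}(\mathbf y)=\sum_{|\boldsymbol\nu|=r}\frac{r!}{\boldsymbol\nu!}\,\mathbf u^{\boldsymbol\nu}\prod_ip_{\nu_i}(y_i),$$
where $\boldsymbol\nu$ is a multi-index. Identity (4.1) and its counterpart for $L$ amount to the polynomial identities
$$KH_r^{\mathbf u}=H_r^{\mathbf A^\top\mathbf u},\qquad LH_r^{\mathbf u}=H_r^{\mathbf B^\top\mathbf u},\qquad r\ge0.\tag{A.3}$$
They hold for $r=0,1$. Assume that they hold up to order $r$.

*The identity for $K$ at order $r+1$.* Evaluate the $L$-identity of order $s\le r$ at $x\mathbf e_l$ and take the coefficient of $u_j^s$. This gives $p_s\star p_0=\beta^sp_s$. Using (A.2) and independence across coordinates,
$$(H_r^{\mathbf u}\star H_1^{\mathbf u})(\mathbf y)=\beta^r\beta'\sum_{|\boldsymbol\nu|=r}\sum_i\frac{r!}{\boldsymbol\nu!}\mathbf u^{\boldsymbol\nu+\mathbf e_i}p_{\nu_i+1}(y_i)\prod_{k\ne i}p_{\nu_k}(y_k)=\beta^r\beta'H_{r+1}^{\mathbf u}(\mathbf y).\tag{A.4}$$
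Apply $K$, use (A.1) and the induction hypothesis, and then use (A.4) with $\mathbf A^\top\mathbf u$ in place of $\mathbf u$. The result is $KH_{r+1}^{\mathbf u}=H_{r+1}^{\mathbf A^\top\mathbf u}$.

*The identity for $L$ at order $r+1$.* Fix $k$ and $i\ne i'$ with $\alpha=a_{ik}>0$ and $\alpha'=a_{i'k}>0$. Define $\star'$ from coordinates $i$ and $i'$ of $K(x\mathbf e_k)$. By symmetry, $L(f\star'g)=(Lf)\star'(Lg)$. Evaluate the $K$-identities up to order $r+1$ at $x\mathbf e_k$, and take the coefficients of $u_i^s$ and $u_i^su_{i'}$. For $s\le r$ this gives
$$p_s\star'p_0=\alpha^sp_s,\qquad p_s\star'p_1=\alpha^s\alpha'p_{s+1}.$$
Hence (A.4) holds with $\star',\alpha,\alpha'$ in place of $\star,\beta,\beta'$. The preceding argument now applies to $L$ and completes the induction.

Finally, $p_2(x)=\mathbb E\{U(x)V(x)\}/(\beta\beta')$ is finite. By (A.3), so is $\mathbb Ep_2(K(\mathbf y)_i)$, and thus $h(K(\mathbf y)_i)$ is integrable. Since
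$$H_2^{\mathbf u}(\mathbf y)=(\mathbf u^\top\mathbf y)^2-\sum_iu_i^2h(y_i),$$
the case $r=2$ of (A.3) is (4.2). The same holds for $L$. ∎

### A.3 Proof of Theorem 4.2

Multinomial pairs are order-free by Section 3.1, and deterministic pairs are order-free because matrix multiplication is associative.

For the converse, assume by symmetry that $L$ is of counting-series type. Write $(U,V)=(U(1),V(1))$. Then
$$\mathbb E\{U(x)V(x)\}=x\,\mathbb E(UV)+x(x-1)\beta\beta'.$$
Hence $h(x)=\theta x$, where $\theta=1-\mathbb E(UV)/(\beta\beta')\le1$. If $\mathbf b$ is column $l$ of $\mathbf B$, identity (4.2) gives
$$\mathrm{Cov}\{L(\mathbf e_l)\}=\theta\{\mathrm{diag}(\mathbf b)-\mathbf b\mathbf b^\top\}.$$
In particular $\mathrm{Var}(\beta'U-\beta V)=\theta\beta\beta'(\beta+\beta')$, so $\theta\ge0$. If $\theta=0$, then (4.2) shows that both operators are deterministic.

Suppose that $\theta>0$. From $\mathrm{Var}(U+V)=\theta(\beta+\beta')(1-\beta-\beta')$ we obtain $\beta+\beta'\le1$, so $\beta<1$. Since $U$ is an integer,
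$$0\le\mathbb E\{U(U-1)\}=-(1-\theta)\beta(1-\beta).$$
Thus $\theta=1$, and $U(U-1)$, $V(V-1)$ and $UV$ all have mean zero. It follows that $U+V\le1$, so $(U(x),V(x))$ is trinomial. Its factorial moments satisfy $\mathbb E\{(U(x))_rV(x)\}=\beta^r\beta'(x)_{r+1}$. By (A.2), $p_r(x)=(x)_r$, and $G(x,u)=(1+u)^x$.

Now (4.1) shows that all factorial moments of $K(\mathbf y)$ of total order greater than $|\mathbf y|$ vanish. Hence $|K(\mathbf y)|\le|\mathbf y|$, the matrix $\mathbf A$ is substochastic, and (4.1) is the polynomial identity
$$\mathbb E\prod_i(1+u_i)^{K(\mathbf y)_i}=\prod_k\Big(1+\sum_ia_{ik}u_i\Big)^{y_k}.\tag{A.5}$$
This identifies $K$ as $M_{\mathbf A}$. The same argument gives $L=M_{\mathbf B}$. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.2

(i) The multinomial and deterministic pairs have variances of at most linear growth, which proves sufficiency. For necessity, let $(K,L)$ be order-free with $K$ regular. Suppose that some column of $\mathbf A$ or $\mathbf B$ has sum $\sigma>1$. We show that both matrices are integer.

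*Step 1: $h\le0$.* Let $\mathbf a$ be any nonzero column of $\mathbf A$ or $\mathbf B$. Let $\mathbf Z(x)$ be the output of the corresponding operator when $x$ units are placed in the corresponding coordinate. By Theorem 4.1,
$$\mathbb Ep_2(Z_i(x))=a_i^2p_2(x),\qquad\mathrm{Cov}\{\mathbf Z(x)\}=\mathrm{diag}\{\mathbb Eh(\mathbf Z(x))\}-h(x)\mathbf a\mathbf a^\top.\tag{A.6}$$
Since $\mathrm{Var}|\mathbf Z(x)|\ge0$, we have $h(x)\le|\mathbf a|^{-2}\sum_i\mathbb Eh(Z_i(x))$. Consequently, for inequalities holding on all of $\mathbb N_0$,
$$h\le c_2p_2+c_1p_1\quad\Longrightarrow\quad h\le c_2\frac{\sum_ia_i^2}{|\mathbf a|^2}\,p_2+\frac{c_1}{|\mathbf a|}\,p_1.\tag{A.7}$$
The ratio $\sum_ia_i^2/|\mathbf a|^2$ is at most one, and it is less than one for a splitting column.

By (4.1), the expectation in (4.3) equals $a_{ik}a_{i'k}p_2(x)$. Regularity therefore gives a constant $c$ such that $h(x)\le x^2\le c\,p_2(x)+cx$ for every $x$.

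Fix a splitting column, with sum $\sigma_0$ and ratio $\tau<1$. Apply (A.7) $r$ times with this column, and then $s$ times with the column of sum $\sigma$. This yields
$$h(x)\le c\,\tau^rp_2(x)+c\,\sigma_0^{-r}\sigma^{-s}x.$$
Letting $s\to\infty$ and then $r\to\infty$ gives $h\le0$.

*Step 2: $h$ has a positive zero.* Take a column with $a_i,a_{i'}>0$ and $i\neq i'$. By (A.6),
$$0\le\mathrm{Var}\{a_{i'}Z_i(1)-a_iZ_{i'}(1)\}=a_{i'}^2\,\mathbb Eh(Z_i(1))+a_i^2\,\mathbb Eh(Z_{i'}(1)).$$
Since $h\le0$, we have $h(Z_i(1))=0$ almost surely. As $\mathbb EZ_i(1)>0$, there is an integer $x_0\ge1$ with $h(x_0)=0$.

*Step 3: integrality.* Suppose that $h(x)=0$. For any nonzero column of either matrix, (A.6) gives $\mathrm{Var}\{Z_i(x)\}=\mathbb Eh(Z_i(x))\le0$. Thus $Z_i(x)=a_ix$, which is an integer, and $h(a_ix)=0$. By induction, $a_i^sx_0$ is an integer for every $s$. So $a_i$ is rational, and every power of its reduced denominator divides $x_0$. Hence $a_i$ is an integer.

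(ii) The mean of (3.1) is $\sum_sw_s\mathbf A\,d_s(\mathbf y)=\mathbf A\mathbf y$. Each coordinate of $M_{q^{-s-1}\mathbf A}(d_s(\mathbf y))$ is at most $m(q^{s+1}-1)<q^{s+2}$. No carry occurs, so this vector is exactly $d_{s+1}(K(\mathbf y))$, while $d_0(K(\mathbf y))=\mathbf 0$. The same holds for $L$.

In either order, therefore, the units in the digits of $\mathbf Y$ move independently. A unit in digit $s$ of cell $(k,l)$ reaches digit $s+2$ of cell $(i,j)$ with probability $q^{-2s-3}a_{ik}b_{jl}$, and is lost with the remaining probability. The pair is order-free.

Let $S$ be the largest index with $d_S(\mathbf y)\ne\mathbf 0$. Then $w_S\le|\mathbf y|$, so $S\le\sqrt{2\log|\mathbf y|/\log q}$. The variance bound follows from
$$\mathrm{tr}\,\mathrm{Cov}\{K(\mathbf y)\}\le\sum_{s\le S}w_{s+1}^2\,q^{-s-1}\|\mathbf A\|_1|d_s(\mathbf y)|\le q\,w_{S+1}|\mathbf y|\le q^{S+2}|\mathbf y|^2.\qquad∎$$

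*Proof of Corollary 4.2.* An integer matrix with spectral radius less than one is nilpotent, because its powers tend to zero. Hence $\mathbf B\otimes\mathbf A$ is not integer, and the integer case of Theorem 4.3(i) cannot occur. Both rescaled matrices are substochastic exactly when $\|\mathbf B\|_1\le c\le1/\|\mathbf A\|_1$. ∎

### A.5 Proof of Theorem 4.4

All matrices in this proof have finitely supported rows, so their products are well defined and associative.

(i) Let $(K,L)$ be proper and order-free. Since $U(x)+V(x)\le x$, induction in (A.2) shows that $p_r(x)$ is finite and vanishes for $r>x$.

We claim that $p_x(x)>0$. This is clear for $x=0,1$. By symmetry, assume that $a_{ik}a_{ik'}>0$ for some $i$ and $k\ne k'$. For $x\ge2$, take $\mathbf y=(x-1)\mathbf e_k+\mathbf e_{k'}$. The coefficient of $u_i^x$ in (4.1) gives
$$\mathbb Ep_x(K(\mathbf y)_i)=x\,a_{ik}^{x-1}a_{ik'}\,p_{x-1}(x-1).$$
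The left side equals $p_x(x)\mathbb P\{K(\mathbf y)_i=x\}$, so the claim follows by induction.

Thus $G(x,u)=1+xu+\cdots$ is a polynomial of degree $x$ with positive leading coefficient. The expansion
$$G(x,u)=\sum_{z\le x}D(x,z)(1+u)^z$$
defines an admissible $D$. Put $g_{\mathbf u}(\mathbf z)=\prod_i(1+u_i)^{z_i}$. By (4.1) and the multinomial identity (A.5),
$$KD^{\otimes m}g_{\mathbf u}=D^{\otimes m}g_{\mathbf A^\top\mathbf u}=D^{\otimes m}M_{\mathbf A}g_{\mathbf u}.$$
Comparing coefficients gives $KD^{\otimes m}=D^{\otimes m}M_{\mathbf A}$. The same $D$ works for $L$, which proves (4.4).

Conversely, tensor powers of $D$ and $D^{-1}$ fix the constant and coordinate functions, and do not increase totals. If the matrices in (4.4) are non-negative, they are therefore proper operators with the required means. On $\mathbb N_0^{m\times n}$ they are the conjugates of the two multinomial operations by the same matrix $D^{\otimes mn}$, so they commute.

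(ii) By symmetry, let column $k$ of $\mathbf A$ sum to one, with $a_{ik}a_{i'k}>0$ and $i\ne i'$. Let $\mathbf Z=K(x\mathbf e_k)$. Since $|\mathbf Z|\le x$ and $\mathbb E|\mathbf Z|=x$, we have $|\mathbf Z|=x$.

We show by induction that $G(x,u)=(1+u)^x$, which is clear for $x\le1$. For $x\ge2$, (4.1) gives
$$\mathbb E\{p_{x-1}(Z_i)Z_{i'}\}=a_{ik}^{x-1}a_{i'k}\,p_x(x)>0.$$
So the probability $\pi$ that $\mathbf Z$ has only one nonzero coordinate is less than one. Setting every $u_i$ equal to $u$ in (4.1) and using the induction hypothesis,
$$G(x,u)=\pi G(x,u)+(1-\pi)(1+u)^x.$$
This completes the induction, and $D$ is the identity.

(iii) Let $Q$ have zero rows at $x=0,1$. For $x\ge2$, let its only nonzero entries be
$$Q(x,x)=1,\qquad Q(x,x-1)=-2,\qquad Q(x,x-2)=1.$$
For $0<\varepsilon<1$, the matrices $T=I+\varepsilon Q$ and $D=T^{-1}$ are admissible. We show that $K=D^{\otimes m}MT^{\otimes m}$, with $M=M_{\mathbf A}$, is non-negative for all small $\varepsilon$. The proof for $L$ is identical.

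Put $a_{0k}=1-\sum_{i\ge1}a_{ik}$, and let $\kappa>0$ be the minimum of $a_{ik}$ over $0\le i\le m$ and all $k$.

*Step 1: the factor $D^{\otimes m}$.* An additional unit is lost with probability at least $\kappa$. Hence $M(\mathbf y-\mathbf e_k,\mathbf z)\le\kappa^{-1}M(\mathbf y,\mathbf z)$ when $y_k\ge1$. If a function of $\mathbf y$ is bounded in absolute value by $M(\cdot,\mathbf z)$, applying $Q$ in one coordinate therefore gives a function bounded by $4\kappa^{-2}M(\cdot,\mathbf z)$.

Put $\widetilde M=D^{\otimes m}M$. For $4\varepsilon<\kappa^2$, the expansion $D=\sum_s(-\varepsilon Q)^s$ gives the entrywise bound
$$|\widetilde M-M|\le\{(1-4\varepsilon\kappa^{-2})^{-m}-1\}M.$$
For small $\varepsilon$ we thus have
$$\tfrac12M\le\widetilde M\le\tfrac32M.\tag{A.8}$$

*Step 2: neighboring outputs.* Fix $\mathbf y$, and write $f(\mathbf z)=M(\mathbf y,\mathbf z)$ and $N=|\mathbf y|-|\mathbf z|$. Then $f(\mathbf z)>0$ exactly when $N\ge0$. Label the units, and regard $f(\mathbf z)$ as a sum over their possible destinations. Reassigning one lost unit to coordinate $i$ multiplies the probability of an assignment by a factor in $[\kappa,\kappa^{-1}]$. Double counting gives, for $N\ge0$,
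$$\kappa Nf(\mathbf z)\le(z_i+1)f(\mathbf z+\mathbf e_i)\le\kappa^{-1}Nf(\mathbf z).$$

If $N\ge2$, use the upper bound at $\mathbf z$ and the lower bound at $\mathbf z+\mathbf e_i$ to get
$$f(\mathbf z+\mathbf e_i)^2\le\frac{N(z_i+2)}{\kappa^2(N-1)(z_i+1)}f(\mathbf z)f(\mathbf z+2\mathbf e_i)\le\frac4{\kappa^2}f(\mathbf z)f(\mathbf z+2\mathbf e_i).$$
If $N\le1$, then $f(\mathbf z+\mathbf e_i)\le\kappa^{-1}f(\mathbf z)$. Put $\eta=2\sqrt\varepsilon/\kappa$. Using the arithmetic-geometric mean inequality in the first case, we obtain in both cases
$$2\varepsilon f(\mathbf z+\mathbf e_i)\le\eta\{f(\mathbf z)+\varepsilon f(\mathbf z+2\mathbf e_i)\}.\tag{A.9}$$

*Step 3: the factor $T^{\otimes m}$.* We have
$$K(\mathbf y,\mathbf z)=\sum_{\mathbf v\in\{0,1,2\}^m}\widetilde M(\mathbf y,\mathbf z+\mathbf v)\prod_iT(z_i+v_i,z_i).$$
Let $(\omega_0,\omega_1,\omega_2)=(1,2\varepsilon,\varepsilon)$. For $J\subseteq\{1,\dots,m\}$, let $W_J$ be the sum of $f(\mathbf z+\mathbf v)\prod_i\omega_{v_i}$ over those $\mathbf v$ with $\{i:v_i=1\}=J$. By (A.9), $W_J\le\eta W_{J\setminus\{i\}}$ for $i\in J$. Hence $W_J\le\eta^{|J|}W_\emptyset$.

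The product $\prod_iT(z_i+v_i,z_i)$ is at least $\prod_i\omega_{v_i}$ when no $v_i$ equals one. Its absolute value is always at most $2^m\prod_i\omega_{v_i}$. Together with (A.8), this gives
$$K(\mathbf y,\mathbf z)\ge\Big[\tfrac12-\tfrac32\,2^m\{(1+\eta)^m-1\}\Big]W_\emptyset.$$
The bracket does not depend on $\mathbf y$ or $\mathbf z$, and it is positive for small $\varepsilon$. By (i), the resulting pair is proper and order-free. Finally,
$$K(2\mathbf e_k,\mathbf e_1+\mathbf e_2)=\frac{2a_{1k}a_{2k}}{1+\varepsilon},$$
so distinct values of $\varepsilon$ give distinct pairs. ∎

### A.6 Proof of Theorem 4.5

Suppose that $(K,L)$ is proper and order-free. Choose indices with $k\ne k'$, $j\ne j'$, $a_{ik}a_{ik'}\ne0$ and $b_{jl}b_{j'l}\ne0$. For $y,x\in\{1,-1\}$, define the $2\times2$ matrices
$$\mathbf R_k(y,x)=\mathbb P\{K(y\mathbf e_k)_i=x\},\qquad\mathbf S_j(y,x)=\mathbb P\{L(y\mathbf e_l)_j=x\},$$
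and define $\mathbf R_{k'}$ and $\mathbf S_{j'}$ likewise.

By the mean condition, each of these four non-negative matrices has $(1,-1)^\top$ as an eigenvector with nonzero eigenvalue. The range of a non-negative rank-one matrix cannot contain this vector, so all four are invertible. Order-freeness at $\mathbf Y=y\mathbf e_k\mathbf e_l^\top$ gives $\mathbf R_k\mathbf S_j=\mathbf S_j\mathbf R_k$. In the same way, each of $\mathbf R_k,\mathbf R_{k'}$ commutes with each of $\mathbf S_j,\mathbf S_{j'}$.

Now take $\mathbf Y=(y\mathbf e_k+y'\mathbf e_{k'})\mathbf e_l^\top$, and consider the $4\times4$ matrix
$$\mathbf P\big((y,y'),(x,x')\big)=\mathbb P(X_{ij}=x,\ X_{ij'}=x'),\qquad y,y',x,x'\in\{1,-1\}.$$

In the left-first order, row $i$ of $\mathbf X$ is generated from the intermediate entry $(i,l)$ alone. By properness, the event requires this entry to be $2$ or $-2$. Hence $\mathrm{rank}(\mathbf P)\le2$.

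In the right-first order, the event requires one of the two units to enter column $j$ and the other to enter column $j'$. Therefore
$$\mathbf P\big((y,y'),(x,x')\big)=(\mathbf S_j\mathbf R_k)(y,x)\,(\mathbf S_{j'}\mathbf R_{k'})(y',x')+(\mathbf S_{j'}\mathbf R_k)(y,x')\,(\mathbf S_j\mathbf R_{k'})(y',x).$$
By the commutation relations,
$$\mathbf P=(\mathbf R_k\otimes\mathbf R_{k'})(\mathbf I_4+\boldsymbol\Pi)(\mathbf S_j\otimes\mathbf S_{j'}),$$
where $\boldsymbol\Pi$ interchanges the two tensor factors. The outer factors are invertible and $\mathbf I_4+\boldsymbol\Pi$ has rank three. Thus $\mathrm{rank}(\mathbf P)=3$, a contradiction. ∎
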